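# The Size of Reliable Rules in Post Classes

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The size of solutions to the consistency problem is analyzed for the Post classes in which any $\mu$ true vectors share a unit component. A solution is required to be a superposition of functions from a finite basis of the class. It is shown that for every $\mu\ge3$ the optimal exponent of formula size, as a function of the number $m$ of examples, is exactly $\mu$. The lower bound is unconditional, holds for every finite basis, and needs only $m^{\varepsilon}$ variables. Thus the cost of examining all $\mu$-collections of examples is already incurred in writing down the answer. It is also shown that these classes contain explicit functions with linear-size monotone formulas which circuits over the class cannot even approximate without exponential size.

## 1 Introduction

In the consistency problem we are given sets $T$ and $F$ of positive and negative examples, and we seek a function from a prescribed class that agrees with them. Shmulevich and Gabbouj [14] studied this problem for the class $F_8^\mu$, in which any $\mu$ true vectors have a common attribute, and for its monotone part $F_7^\mu$. They interpreted $\mu$ as a degree of reliability. For fixed $\mu$ they solved the problem by examining all $|T|^\mu$ collections of positive examples, and their extension in $F_8^\mu$ is the list $T$ itself.

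These classes are closed under superposition and have finite bases [12]. It is therefore natural to ask for an extension written in a basis of the class, since such a rule is reliable by construction. For learning, its size is the quantity of interest: a small consistent rule generalizes, and a list need not.

Polynomial upper bounds are known. The interpolation argument of Baker and Pixley [1] gives a formula. Hirt and Maurer [8], in secure computation, and ten Cate [3], in learning, obtained polynomial size by a recursion on $\mu+1$ blocks. For $m$ examples this recursion has an exponent of order $\mu\log\mu$. Cohen et al. [4] and Kozachinskiy and Podolskii [11] studied such formulas for threshold functions, and [11] characterized their depth by a $\mu$-party communication game.

A lower bound of order $m^\mu$ is trivial if every $\mu$-collection may have its own attribute. The question concerns samples with few attributes, say $n\le m^\varepsilon$. Such a sample is described by $m^{1+\varepsilon}$ bits, so counting cannot give a larger bound. We are not aware of any earlier bound exceeding this description length.

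Our main result is that, for every $\mu\ge3$, some samples with $n\le m^\varepsilon$ require formulas of size $m^{\mu-\varepsilon}$ in every finite basis. Size $n^{O(1)}m^{\mu+\varepsilon}$ always suffices in a suitable basis. For $\mu=2$ the exponent is 1. The lower bound does not follow from counting leaves in the communication game, which has a protocol with $nm^{\mu-1}$ leaves. For circuits we place the exponent between $\lfloor\mu/2\rfloor$ and $\mu-1$. Finally, we show that a simple target does not help: for $\mu\geq3$, a rule in $F_7^\mu$ can have a linear-size monotone formula and still require exponential size within the class.

Notation is fixed in Section 2, and Section 3 discusses what the model means for diagnostic rules. Section 4 contains the bounds in terms of the number of examples. Section 5 contains the exponential bound.

## 2 Definitions and notation

Let $E^n=\{0,1\}^n$. A vector $v\in E^n$ *has attribute* $i$ if $v_i=1$. The *density* of an attribute in a nonempty set $X\subseteq E^n$ is the fraction of vectors of $X$ that have it. A function *accepts* a vector if it takes the value 1 there, and it accepts a set or tuple if it accepts every member. We write $T(f)$ for the set of vectors accepted by $f$.

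**Definition 1** *A set of vectors satisfies $\langle A^\mu\rangle$ if any $\mu$ of its members, not necessarily distinct, have a common attribute. The class $F_8^\mu$ consists of all $f$ for which $T(f)$ satisfies $\langle A^\mu\rangle$. Its monotone members form the class $F_7^\mu$.*

An *extension* of a sample $(T,F)$ is a function that accepts $T$ and no vector of $F$. We assume $T\neq\emptyset$ and put $m=|T|+|F|$. All results carry over to the dual classes $F_4^\mu$ and $F_3^\mu$.

**Definition 2** *For a class $C$, a $C$-circuit of fan-in $\varphi$ has variables as inputs, and each of its gates computes a function from $C$ of at most $\varphi$ arguments. A $C$-formula is a $C$-circuit which is a tree; a variable may label many leaves. The size is the number of nodes.*

Every finite basis has bounded fan-in. Note that the constant 1 and the disjunction $x\vee y$ are not in $F_8^\mu$. Applying Definition 1 to the arguments of a gate gives the only property that our lower bounds use:

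$$\text{if a gate accepts }\mu\text{ vectors, then one of its inputs accepts all of them.}\tag{1}$$

We shall also use *guarding*. Let $\Phi$ be an $F_8^\mu$-formula and let $\Psi$ be a formula over $\wedge,\vee,\neg$. In $\Psi$, replace $y\vee z$ by $\Phi\wedge(y\vee z)$ and $\bar y$ by $\Phi\wedge\bar y$, and conjoin the result with $\Phi$. This computes $\Phi\wedge\Psi$ with gates from $F_8^\mu$, and the new gates are monotone if $\Psi$ has no negations. The result is a formula of size $O(|\Phi||\Psi|)$. If $\Phi$ is a circuit, $O(|\Psi|)$ new gates suffice.

Unless stated otherwise, $\mu$, $\varepsilon$ and $\varphi$ are fixed, and implied constants may depend on them.

## 3 Post classes and certified diagnostic rules

In the application proposed in [14], a vector records the attributes of a tumor, and any $\mu$ cases classified as malignant must agree on some attribute. This requirement concerns all cases that the rule accepts, including those never seen in training. It is hard to check even for simple rules. For instance, the conjunction of $x_i\vee x_j$ over the edges of a graph lies in $F_7^3$ exactly when the graph is not 3-colorable.

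Closure under superposition removes this difficulty. Think of a gate as a panel that combines opinions. The standard example is the function $h_\mu$ of $\mu+1$ arguments, which equals 1 when at most one argument is 0. If every panel satisfies $\langle A^\mu\rangle$, then so does any hierarchy of panels. Indeed, given $\mu$ accepted cases, repeated use of (1) leads from the top of the hierarchy to an attribute they share. A formula or circuit over the class is thus a rule together with a proof of its reliability. The following sections determine what this guarantee costs.

## 4 The size of extensions in $F_8$, $F_7$, $F_4$, and $F_3$

We begin with upper bounds. The first lemma is the recursion of [1], [3], [8], carried out with more blocks.

**Lemma 3** *For $\mu\ge2$ and $\varepsilon>0$ there is a $\varphi$ with the following property. Let $A_1,\dots,A_N\subseteq E^n$. Suppose that for each nonempty set $J$ of at most $\mu$ indices, a formula $\Phi_J$ of size at most $s$ accepts $\bigcup_{j\in J}A_j$. Then the $\Phi_J$ can be combined by $F_7^\mu$-gates of fan-in $\varphi$ into a formula of size $O(sN^{\mu+\varepsilon})$ that accepts all the $A_j$. It rejects every vector rejected by all the $\Phi_J$.*

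**Proof.** Fix an integer $B>2\mu$. There is nothing to prove if $N\le\mu$. Otherwise, divide the indices into $b=\min(N,B)$ groups, as evenly as possible. For each set $K$ of $\mu$ groups, recursively obtain a formula $y_K$ for their union. Combine these formulas by the single gate

$$\bigvee_{a=1}^{b}\ \bigwedge_{K\ni a}y_K .$$

Any $\mu$ terms of this gate share an argument, so it lies in $F_7^\mu$. The $a$-th term accepts the $a$-th group, and the gate is 0 when all its arguments are 0.

The fan-in is at most $B^\mu$. While $N>B$, each level of the recursion divides $N$ by at least $B/(2\mu)$. The size is therefore $O(sN^{\mu\log B/\log(B/(2\mu))})$, and it suffices to take $B$ large. ■

**Theorem 4** *Let $\mu\ge 2$, let $C$ be $F_7^\mu$ or $F_8^\mu$, and suppose that $(T,F)$ has an extension in $C$. Then it has an extension given by each of the following:*

*(a) a $C$-formula of size $n^{O(1)}m^{\mu+\varepsilon}$ and fan-in $\varphi(\mu,\varepsilon)$, for any $\varepsilon>0$;*

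*(b) a $C$-circuit of size $O(nm^{\mu-1})$ and fan-in $\mu+1$;*

*(c) if $\mu=2$, a $C$-formula of size $n^{O(1)}m$ and bounded fan-in.*

**Proof.** We first construct, in each case, a monotone $\Phi$ that accepts $T$. For (a), apply Lemma 3 to the one-element subsets of $T$. Each $\Phi_J$ can be taken to be a variable.

For (b), list $T$ as $v^{(1)},v^{(2)},\dots$. For each $j\ge0$ and each set $J$ of at most $\mu-2$ indices greater than $j$, we construct a node $P(J,j)$ that accepts $v^{(1)},\dots,v^{(j)}$ and the vectors indexed by $J$. For $j=0$ a variable suffices.

For $j\ge1$, put $K=J\cup\{j\}$. If $|K|\le\mu-2$, use $P(K,j-1)$. Otherwise, let $i_1,\dots,i_e$ be the attributes common to the $\mu-1$ vectors indexed by $K$, and set

$$Q_1=x_{i_1},\qquad Q_{a+1}=h_\mu\Big(Q_a,\ x_{i_{a+1}},\ \big(P(K\setminus\{l\},j-1)\big)_{l\in K}\Big).$$

On a vector indexed by $K$, at most one argument of each of these gates is 0. On $v^{(1)},\dots,v^{(j-1)}$ we have $Q_e=x_{i_1}\vee\dots\vee x_{i_e}$, which is 1 by $\langle A^\mu\rangle$. So we may take $P(J,j)=Q_e$, and finally $\Phi=P(\emptyset,|T|)$. There are $O(m^{\mu-1})$ pairs $(J,j)$, and each costs at most $n$ gates.

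For (c), we simulate the constants by two variables, as is done for majority in [11]. Let $\Theta$ be a formula over $\wedge,\vee$ for some $f\in F_7^2$. Obtain $\Theta_{ij}$ by replacing $y\vee z$ with $h_2(x_i,y,z)$ and $y\wedge z$ with $h_2(x_j,y,z)$. When $x_i\ne x_j$, this computes either $f$ or its dual, and the dual is at least $f$ because $f\in F_7^2$. Hence $h_2(x_i,x_j,\Theta_{ij})$ accepts all vectors of $T(f)$ that have attribute $i$ or $j$. Lemma 3 now gives a formula $\Phi$ of size $O(n^3|\Theta|)$ that accepts $T(f)$. We apply this to the monotone DNF with one term for each vector of $T$.

It remains to reject $F$, if it is nonempty. For $u\in F$, take the clause that is false only at $u$ or, if $C=F_7^\mu$, only at $u$ and below it. The conjunction $\Psi$ of these clauses has size $O(nm)$. It accepts $T$ because an extension exists. In case (b), compute $\Phi\wedge\Psi$ by guarding. In cases (a) and (c), let $A_i$ consist of the vectors of $T$ with attribute $i$, and apply Lemma 3 to

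$$\Phi_J=\Phi\wedge\bigvee_{i\in J}(x_i\wedge\Psi).$$

Here the outer operation is a single gate, and each $x_i\wedge\Psi$ is guarded by $x_i$. Thus $|\Phi_J|=|\Phi|+O(nm)$, and the bounds follow. ■

We now turn to lower bounds. For $\ell=2$, the next lemma is the bottleneck counting argument for monotone circuits of Haken [7], Berg and Ulfberg [2], and Jukna [10]. The case $\ell=3$ will be needed in Section 5.

**Lemma 5** *Let $\Omega_1,\dots,\Omega_\ell$ be finite probability spaces. Each point of $\Omega_j$ consists of a tuple of $\mu_j$ vectors and a set of labels, where $\mu_1+\dots+\mu_\ell\le\mu$. Let $\mathcal E$ be a set of $\ell$-tuples of labels in which any $\ell-1$ entries determine the remaining one. Assume that:*

*(i) for each variable, either it accepts no point of some $\Omega_j$, or there is $(e_1,\dots,e_\ell)\in\mathcal E$ such that, for all $j$, every point of $\Omega_j$ that it accepts has label $e_j$;*

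*(ii) in every $\Omega_j$, any $k$ distinct labels occur together with probability at most $\pi$;*

*(iii) in $\Omega_1$, each label occurs with probability at most $\sigma$.*

*Then for every $F_8^\mu$-circuit of size $S$ and fan-in $\varphi$ there is a $j$ such that the circuit accepts a random point of $\Omega_j$ with probability at most*

$$k^{\ell-1}\sigma+S(\varphi k)^{(\ell-1)k}\pi .$$

**Proof.** We process the nodes from the inputs upward, permanently discarding some points. For each processed node $g$ and each remaining point $\omega$ that it accepts, we choose a set $K_g(\omega)$ of at most $k$ labels of $\omega$. We maintain that

$$\big(K_g(\omega_1)\times\dots\times K_g(\omega_\ell)\big)\cap\mathcal E\ne\emptyset\tag{2}$$

whenever $g$ accepts remaining points $\omega_j\in\Omega_j$, $j=1,\dots,\ell$. For a variable, (i) allows us to use either empty sets or the sets $\{e_j\}$.

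For a gate $g$, first let $K_g(\omega)$ be the union of the sets chosen for $\omega$ at those inputs of $g$ that accept it. These unions have at most $\varphi k$ labels, and (2) holds by (1). We shrink them for $j=1,\dots,\ell$ in turn.

Fix $j$. Each choice of remaining accepted points in the other spaces defines a set $N$: the labels that complete, in position $j$, labels from the chosen sets to a member of $\mathcal E$. We have $|N|\le R=(\varphi k)^{\ell-1}$. Condition (2) says precisely that each $K_g(\omega)$, $\omega\in\Omega_j$, meets every such $N$.

Build a tree of label sets with root $\emptyset$. If a node $A$ has fewer than $k$ labels and is disjoint from some $N$, choose one such $N$ and give $A$ the children $A\cup\{e\}$, $e\in N$. For each remaining accepted $\omega\in\Omega_j$, we can descend to a leaf $A\subseteq K_g(\omega)$. If $|A|<k$, then $A$ meets every $N$, and we replace $K_g(\omega)$ by $A$. Otherwise we discard $\omega$. This preserves (2). There are at most $R^k$ leaves with $k$ labels, so the discarded points have probability at most $R^k\pi$.

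In total, each space loses probability at most $SR^k\pi$. If the output accepts no remaining point of some space, we are done. Otherwise, fix remaining accepted points $\omega_2,\dots,\omega_\ell$. By (2), every remaining accepted point of $\Omega_1$ has one of at most $k^{\ell-1}$ fixed labels, and (iii) applies. ■

The hard sample is random. Random instances were combined with bottleneck counting in [5] and [9]. For $0<\varepsilon<1$, put

$$p=m^{-\varepsilon/(2\mu)},\qquad k=\lceil4\mu/\varepsilon\rceil,\qquad \theta=m^{-\varepsilon/(2k+2)} .$$

Note that $2p\le\theta$ for large $m$. Call a set of vectors *large* if it has at least $m^\varepsilon$ members.

**Lemma 6** *For $\mu\ge2$ and all sufficiently large $m$, there is a set $T$ of $m$ vectors with $n\le m^\varepsilon$ attributes that satisfies $\langle A^\mu\rangle$ and has the following properties:*

*(i) every attribute has density at most $2p$ in $T$;*

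*(ii) any $k$ distinct attributes are shared by at most $k$ vectors of $T$;*

*(iii) in every large $X\subseteq T$, the densities that are at least $\theta$ sum to at most $2k$.*

**Proof.** Take $n=\lceil2\mu p^{-\mu}\ln m\rceil\le m^\varepsilon$, and let all $mn$ components independently equal 1 with probability $p$. Condition $\langle A^\mu\rangle$ fails with probability at most $m^\mu(1-p^\mu)^n\le m^{-\mu}$. Two vectors coincide with probability at most $m^2e^{-pn}$. By the Chernoff bound, (i) fails with probability at most $ne^{-pm/3}$. Since $p^k\le m^{-2}$, property (ii) fails with probability at most $n^km^{k+1}p^{k(k+1)}\le1/m$. All these bounds tend to zero.

We deduce (iii) from (ii). If (iii) fails for $X$, choose a set $H$ of attributes of density at least $\theta$ whose densities have a sum in $(2k,2k+1]$. Then $|H|\le3k/\theta$. At most $k|H|^k$ vectors have $k$ or more attributes from $H$. So the average number of attributes from $H$ in a vector of $X$ is at most

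$$k-1+k|H|^{k+1}/|X|\le k$$

for large $m$. But this average exceeds $2k$. ■

**Theorem 7** *For $\mu\ge2$, every $F_8^\mu$-circuit of fan-in $\varphi$ that accepts the set $T$ of Lemma 6 has size $\Omega(m^{\lfloor\mu/2\rfloor})$.*

**Proof.** Apply Lemma 5 to the uniform spaces $\Omega_1=\Omega_2=T^{\lfloor\mu/2\rfloor}$. The labels of a tuple are its common attributes, and $\mathcal E$ consists of the pairs $(i,i)$. We may take $\sigma=2p$ and $\pi=(k/m)^{\lfloor\mu/2\rfloor}$. Hence $1\le2kp+S(\varphi k)^k\pi$. ■

For formulas we prove more. We walk down the formula carrying several accepted subsets of $T$, and make sure that no attribute becomes frequent in two of them. Alternating descent with repair in this way is in the spirit of Raz and McKenzie [13]. Here, however, the exponent must not lose even a constant factor.

A *state* is a list $X_1,\dots,X_r$ of nonempty subsets of $T$, not necessarily disjoint, with $2\le r\le\mu$. Its *volume* is $V=\prod_j|X_j|$. The next lemma describes one step of the descent.

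**Lemma 8** *There is a constant $\gamma>0$ with the following property. Let an $F_8^\mu$-formula of fan-in $\varphi$ and size $L$, other than a variable, accept all sets of a state of volume $V$. Then some immediate subformula, of size $L'$, accepts subsets $X_j'\subseteq X_j$ of volume $V'$ such that*

*(i) $|X_j'|<\gamma|X_j|$ for at most one $j$;*

*(ii) $(V')^{1-\varepsilon}/L'\ge V^{1-\varepsilon}/L$.*

**Proof.** Choose $0<\gamma\le1/2$ with $2^\varepsilon(1-\varphi\mu\gamma)\ge1$. For an immediate subformula $w$, put

$$B_w=\prod_j\big(X_j\cap T(w)\big),\qquad s_w=|B_w|/V .$$

By (1), the sets $B_w$ cover $\prod_jX_j$. Call $w$ *good* if the sets $X_j\cap T(w)$ satisfy (i). Since the sizes of the subformulas sum to at most $L$, it suffices to show that

$$\sum_{w\text{ good}}s_w^{1-\varepsilon}\ge1.\tag{3}$$

If $s_w>1/2$, then $w$ is good. If $s_w\le1/2$, then $s_w^{1-\varepsilon}\ge2^\varepsilon s_w$. Thus (3) is immediate when two of the $s_w$ exceed $1/2$. When none does, the good $w$ have $\sum s_w\ge1-\varphi\gamma$, and (3) follows from the choice of $\gamma$.

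Suppose that exactly one does, say $s_{w_0}=1-u$. For a random tuple and any $j$, the $j$-th entry is rejected by $w_0$ with probability at most $u$. If $w$ is not good, there is some $j'\ne j$ whose entry is accepted by $w$ with probability less than $\gamma$. By independence, $B_w\setminus B_{w_0}$ has probability at most $\mu u\gamma$. The good subformulas other than $w_0$ therefore have $\sum s_w\ge u(1-\varphi\mu\gamma)$. They contribute at least $u$ to (3), and $w_0$ contributes at least $1-u$. ■

For the repair step, put

$$\lambda=\frac1{16k\mu^3},\qquad c=\tfrac12\,\mu^{-16k\mu^2}.$$

A state is *separated* if each attribute has density greater than $\lambda$ in at most one of its sets. It is *clean* if each attribute either occurs in at most one of its sets or has density at most $\theta/c$ in all of them. Since $\lambda$ and $c$ are constants and $\theta\to0$, the second condition is much stronger.

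**Lemma 9** *If a separated state of volume $V$ consists of large sets, then by passing to subsets one obtains a clean state of volume at least $cV$.*

**Proof.** Let $d_j(i)$ be the density of attribute $i$ in $X_j$. Let $H$ be the set of attributes with $d_j(i)\ge\theta$ for some $j$. By Lemma 6(iii), $|H|\le2k\mu/\theta$, and for every $j$,

$$\sum_{i\in H}d_j(i)\le2k+|H|\theta\le4k\mu .$$

Choose one vector from each $X_j$, uniformly and independently. Counted with multiplicity, they have on average at most $4k\mu^2$ attributes from $H$. Since the state is separated, the probability that two of them share an attribute from $H$ is at most

$$\sum_{j<j'}\sum_{i\in H}d_j(i)d_{j'}(i)\le\lambda\sum_{j<j'}\sum_{i\in H}\big(d_j(i)+d_{j'}(i)\big)\le4k\mu^3\lambda=\tfrac14 .$$

By Markov's inequality, at least half of all tuples have no such shared attribute and at most $16k\mu^2$ attributes from $H$ in total.

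Give each $i\in H$ an independent uniformly random owner in $\{1,\dots,r\}$. Let $X_j'$ consist of the vectors of $X_j$ all of whose attributes from $H$ are owned by $j$. Each tuple just described lies in $\prod_jX_j'$ with probability at least $\mu^{-16k\mu^2}$. So some choice of owners gives volume at least $cV$, and then $|X_j'|\ge c|X_j|$ for every $j$.

An attribute in $H$ now occurs in at most one set. Every other attribute has density at most $\theta/c$ in each set. ■

We can now prove the main result.

**Theorem 10** *Let $\mu\ge3$, $\varepsilon>0$ and $\varphi$ be fixed. For all sufficiently large $m$ there is a set $T$ of $m$ vectors with at most $m^\varepsilon$ attributes, satisfying $\langle A^\mu\rangle$, such that every $F_8^\mu$-formula of fan-in $\varphi$ that accepts $T$ has size at least $m^{\mu-\varepsilon}$.*

**Proof.** We prove the bound $m^{\mu-2\mu\varepsilon}$ for the set $T$ of Lemma 6. The theorem follows by decreasing $\varepsilon$.

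Let a formula of size $L_0$ accept $T$. Start at its root with the clean state $X_1=\dots=X_\mu=T$, and descend in phases. A phase starts from a clean state. It applies Lemma 8 repeatedly until some set has less than a $\sqrt\theta$ fraction of the size it had at the start of the phase.

Throughout a phase, including its end, all sets but at most one retain a fraction at least $\gamma\sqrt\theta$. Consider an attribute that occurred in more than one set at the start of the phase. Its density in all sets but at most one remains at most

$$\frac{\theta/c}{\gamma\sqrt\theta}\le\lambda$$

for large $m$. Hence the state is always separated. In particular, the current subformula is never a variable, since that attribute would have density 1 in at least two sets. Thus Lemma 8 can always be applied, and the phase ends because the formula is finite.

If at least two sets are large at the end of a phase, we drop the sets that are not large, apply Lemma 9, and begin a new phase. Otherwise we stop. Each phase divides the volume by more than $\theta^{-1/2}$, a fixed positive power of $m$. So the number of phases is bounded by a constant.

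Let $L$ be the size of the subformula at which we stop. Let $Z$ be a largest set of the final state, and let $X$ be another set of that state. Apply Lemma 5 to this subformula with

$$\Omega_1=X\times Z,\qquad\Omega_2=Z,$$

using the labels and the set $\mathcal E$ from the proof of Theorem 7. This involves three vectors, and it is the only place where $\mu\ge3$ is needed. Since the state is separated, we may take $\sigma=\lambda$. By Lemma 6(ii), we may take $\pi=k/|Z|$. The subformula accepts both spaces entirely, and $k\lambda\le1/2$. Therefore

$$L=\Omega(|Z|).\tag{4}$$

Finally, follow the ratio of $V^{1-\varepsilon}$ to the size of the current subformula. It starts at $m^{\mu(1-\varepsilon)}/L_0$, and Lemma 8 never decreases it. All applications of Lemma 9 together decrease it by at most a constant factor. Dropping a set decreases it by a factor of at most $m^\varepsilon$.

If $r$ sets remain at the end, then $\mu-r$ have been dropped, and the final volume is at most $|Z|m^{\varepsilon(r-1)}$. By (4), the final ratio is $O(m^{\varepsilon(r-1)})$. Consequently

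$$m^{\mu(1-\varepsilon)}/L_0=O\big(m^{\varepsilon(\mu-1)}\big),$$

which gives $L_0\ge m^{\mu-2\mu\varepsilon}$ for large $m$. ■

The sample $(T,\emptyset)$ has an extension in $F_7^\mu$, namely the indicator of the upward closure of $T$. Theorems 4(a) and 10 therefore show that the optimal exponent, taken as an infimum over finite bases, is $\mu$ for both $F_7^\mu$ and $F_8^\mu$ when $\mu\ge3$. By Theorems 4(c) and 7, it is 1 when $\mu=2$.

## 5 Short rules with no short superposition

A random sample need not come from any simple rule. One might hope that a target in $F_7^\mu$ with a short monotone formula also has a short expression within the class. For $\mu=2$ this is true, by the proof of Theorem 4(c) followed by guarding. We show that it fails for every larger $\mu$.

We use the following theorem of Gowers [6]. If $P\ge5$ is prime and $A,B,C$ are subsets of $G=\mathrm{PSL}_2(P)$ with $|A||B||C|>2|G|^3/(P-1)$, then $ab\in C$ for some $a\in A$ and $b\in B$.

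**Theorem 11** *For every $\mu\ge3$ there is an $\alpha>0$ such that, for infinitely many $n$, there are an explicit function $f\in F_7^\mu$ of $n$ variables and an explicit distribution $D$ on $T(f)$ with the following properties:*

*(a) $f$ has a formula over $\wedge,\vee$ of size $O(n)$, and an $F_7^{\mu-1}$-formula of bounded fan-in and size $n^{O(1)}$;*

*(b) every $F_8^\mu$-circuit of fan-in at most $n^\alpha$ and size at most $2^{n^\alpha}$ accepts a vector drawn from $D$ with probability at most $n^{-\alpha}$.*

**Proof.** Let $q$ be a large integer, and choose a prime $P$ between $17q^3$ and $34q^3$. Partition $G=\mathrm{PSL}_2(P)$ into blocks of sizes between $q$ and $2q$. A *transversal* is a set containing exactly one element of each block. It has at least $|G|/(2q)$ elements, so Gowers' theorem applies to any three transversals.

Call the numbers $1,\dots,q$ *types*. Introduce an attribute $s_J$ for each set $J$ of $\mu-1$ types. Introduce an attribute $x_{I,a,b}$ for each set $I$ of $\mu$ types and all $a,b\in G$. Then $n=O(q^{\mu+18})$.

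For a type $\tau$ and a transversal $X$, define the vector $v(\tau,X)$ as follows. It has $s_J$ exactly when $\tau\in J$. For $I=\{\tau_1<\dots<\tau_\mu\}$, it has $x_{I,a,b}$ in exactly these cases:

- $\tau=\tau_1$ and $a\in X$;
- $\tau=\tau_2$ and $b\in X$;
- $\tau=\tau_3$ and $ab\in X$;
- $\tau=\tau_j$ for some $j>3$.

Let $f$ accept the upward closure of these vectors. Any $\mu$ of them with a repeated type share some $s_J$. Any $\mu$ of them with distinct types share some $x_{I,a,b}$, by Gowers' theorem. Thus $f\in F_7^\mu$. Let $D$ be the distribution of $v(\tau,X)$ for a uniform type and an independent uniform transversal.

To prove (a), write the attribute set of $v(\tau,X)$ as $N_\tau\cup\bigcup_{g\in X}N_{\tau,g}$. Here $N_{\tau,g}$ contains the attributes switched on by the condition $g\in X$, and $N_\tau$ contains those that are always present. Then

$$f=\bigvee_\tau\Big(\bigwedge N_\tau\ \wedge\bigwedge_{\text{blocks }\beta}\ \bigvee_{g\in\beta}\ \bigwedge N_{\tau,g}\Big),$$

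where the part involving blocks is omitted if the sets $N_{\tau,g}$ are empty. Each variable occurs at most $\mu$ times, so this formula has size $O(n)$.

Next, group the vectors of $T(f)$ by type. Any $\mu-1$ of these $q$ groups are accepted by a single variable $s_J$. Lemma 3, with $\mu-1$ in place of $\mu$, gives an $F_7^{\mu-1}$-formula $\Phi$ of size $q^{O(1)}$ that accepts $T(f)$. Guarding the formula above with $\Phi$ completes the proof of (a).

To prove (b), put $k=\lceil q^{1/5}\rceil$, and consider a circuit of fan-in at most $k$ and size at most $2^k$. Suppose that there is a set $I=\{\tau_1<\dots<\tau_\mu\}$ of types, each accepted with probability greater than $q^{-1/2}$.

For $j=1,2,3$, let a point of $\Omega_j$ be the vector $v(\tau_j,X)$ with label set $X$, for a uniform transversal $X$. To every point of $\Omega_3$ add one fixed accepted vector of each of the types $\tau_4,\dots,\tau_\mu$. Put

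$$\mathcal E=\{(a,b,ab):a,b\in G\}.$$

Any two entries of such a triple determine the third. A point accepted by $x_{I,a,b}$ has label $a$, $b$ or $ab$, according to its space. Every other variable is 0 on all vectors $v(\tau,X)$ of some type $\tau\in I$, and so accepts no point of one of the spaces.

Lemma 5 therefore applies with $\ell=3$, $\sigma=1/q$ and $\pi=q^{-k}$. It shows that one of the three spaces is accepted with probability at most

$$k^2/q+2^k(k^4/q)^k<q^{-1/2}$$

for large $q$, a contradiction.

Hence at most $\mu-1$ types are accepted with probability greater than $q^{-1/2}$. The acceptance probability under $D$ is at most $(\mu-1)/q+q^{-1/2}$. Since $n=O(q^{\mu+18})$, part (b) follows with $\alpha=1/(6(\mu+18))$. ■

Thus a learner that returns an $F_8^\mu$-circuit within these bounds misclassifies almost all positive cases of $f$. This holds however many examples it sees and however long it computes.

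## 6 Conclusion

We have determined how long a consistent rule must be when it is written as a formula within its Post class. For $\mu\ge3$ the optimal exponent is $\mu$, the same as in the exhaustive consistency test of [14]. No algorithm that outputs such a formula can improve on this exponent, and no complexity assumption is needed. For $\mu=2$ the exponent is 1. Moreover, raising the certified reliability from $\mu-1$ to $\mu$ can increase the size of a single fixed rule from polynomial to exponential, even if circuits and large errors are allowed.

Two questions remain open. For circuits we have only shown that the exponent lies between $\lfloor\mu/2\rfloor$ and $\mu-1$. For formulas the exponent $\mu$ is approached by enlarging the basis, and we do not know its exact value for the single gate $h_\mu$.
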